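# Sharp Limits on the Gain of Binary Expansion Tests over Distance Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2026) test independence from truncated binary expansions and report higher power than distance covariance. We determine how large this advantage can be. Let the two vectors have fixed dimensions $p$ and $q$, put $r=\max(p,q)$, and apply every test after the exact probability integral transform of each coordinate. Expansion depths are nonrandom but may be tuned to the alternative.

If their test dCoBET detects a sequence of alternatives from $n$ observations, then distance covariance detects it from $n^{1+r/2}$ observations, times $(\log n)^{r+1}$ when $p=q$. For data-dependent nonnegative mixtures of the CoBET and dCoBET weights, the corresponding sample size is $n^{r+1+2/r}$. We also find the exponent for CoBET alone. For arbitrary tests that read a fixed number of digits, the sample size is $n^{r+2}$ when $r\ge2$. Explicit copulas show that none of these sample sizes can be reduced by an unbounded factor. No density or smoothness assumption is needed.

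## 1. Introduction

Distance covariance (Székely et al., 2007) is a standard benchmark for multivariate independence tests. Binary expansion tests (Zhang, 2019) work instead with products of the leading binary digits of each coordinate. Yang et al. (2026) connect the two approaches. Their CoBET weights all cross-covariances of digit products equally, dCoBET uses distance-covariance weights, and wa-dCoBET mixes the two by a vote across folds. They argue that discarding deep digits removes noise, and they support this by simulation. They do not quantify the possible gain.

Existing theory makes other comparisons. Minimax rates over smoothness classes are attained by basis, binning and kernel statistics (Berrett et al., 2021; Kim et al., 2022; Albert et al., 2022). Fixed kernels can miss such rates in goodness-of-fit testing (Balasubramanian et al., 2021). Han and Shen (2021) compare distance and kernel tests for high-dimensional Gaussian data. These results do not bound one test's sample size by another's at every alternative.

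The closest results we know are inequalities between measures of discrepancy. LeVeque (1965) bounds one-dimensional discrepancy by the $2/3$ power of an $L^2$ discrepancy, and Niederreiter et al. (1990) give a multivariate inequality of this kind. Gerber et al. (2023) compare energy distance with total variation for smooth densities. Orenday Lares and Rockel (2026) prove the sharp bound $\xi\ge|\beta|^3/2$ between Chatterjee's coefficient and Blomqvist's, which is the correlation of the first digits. Our problem requires bounds that are uniform in the depth and allow singular laws within each vector.

We prove such bounds and construct alternatives that attain them. The gain from truncation is polynomial, and its exponent grows with the dimension. In fixed dimension, however, the gain of dCoBET does not come from removing noise: its standard error has order $1/n$ at every depth. It comes from aliasing, in which rounding turns fine oscillations near cell boundaries into coarse dependence. We also show that, when $r\ge2$, the three tests at fixed depth reach only half of the exponent that the same digits allow.

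The proofs use the classical device of smooth majorants, the hyperbolic decompositions of Roth (1954) and Smolyak (1963), and spline approximation as in Strang and Fix (1973). The variance calculation is of the kind used by Berrett et al. (2021) and Kim et al. (2022).

Section 2 states the results, Section 3 gives the extremal alternatives, and Section 4 concludes. All proofs are in the Appendix.

## 2. Dependence Measures and Sample-Size Gains

Let $\mathcal C$ be the set of laws $P$ of $(U,V)\in[0,1)^p\times[0,1)^q$ whose coordinates are all uniform. Write $\mu,\nu$ for the laws of $U,V$, and put $Q=\mu\otimes\nu$ and $\delta=P-Q$. We write $\lambda(f)=\int f\,d\lambda$. Constants in $\lesssim$ and $\asymp$ depend only on $p,q$, and also on the depth when it is declared fixed.

### 2.1. The tests

At depth $K\ge1$, put $h=2^{-K}$. A *cell* is a dyadic cube of side $h$, identified with its center. The truncated binary expansion of $u$ is the center $[u]$ of its cell.

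Let $\Phi(u)=\exp(i\langle\cdot,u\rangle)-1$ in $L^2(dt/(c_p|t|^{p+1}))$, where $c_p$ is the constant of Székely et al. (2007). Then
$$\langle\Phi(u),\Phi(\tilde u)\rangle=|u|+|\tilde u|-|u-\tilde u|.$$
Define $\Psi$ likewise on $\mathbb R^q$, and put $\Phi_K(u)=\Phi([u])$ and $\Psi_K(v)=\Psi([v])$. Distance covariance and its truncation are
$$\mathcal V=\|\delta(\Phi\otimes\Psi)\|,\qquad \mathcal V_K=\|\delta(\Phi_K\otimes\Psi_K)\|.$$

For symmetric kernels $k,l$, write $k_{ij}=k(U_i,U_j)$ and $l_{ij}=l(V_i,V_j)$. Let $T_1,T_2,T_3$ be the averages of $k_{ij}l_{ij}$, $k_{ij}l_{jm}$ and $k_{ij}l_{mm'}$ over distinct indices. Set
$$T(k,l)=T_1-2T_2+T_3,\qquad Z(k,l)=\binom n2^{1/2}\frac{T(k,l)}{\|k\|_n\|l\|_n}.$$
Here $\|k\|_n^2$ is $T$ with $k_{ij}$ in both places, and $0/0=0$. We use two kernels:
$$e(u,\tilde u)=\mathbf 1\{[u]=[\tilde u]\},\qquad d(u,\tilde u)=-|[u]-[\tilde u]|.$$

By Theorem 2.2 of Yang et al., the CoBET kernel is $h^{-p}e-1$. Hence **CoBET** is $Z_{ee}=Z(e,e)$. **dCoBET** is $Z_{dd}=Z(d,d)$, and the **distance covariance test** is $Z_{dd}$ without rounding ($K=\infty$). We normalize the averages as in their Appendix B.2. We also retain the unimodular factors of their Theorem 2.1, which their printed weight matrix omits, so that dCoBET estimates the characteristic-function distance that defines it.

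A **blend** is a statistic $Z(\kappa_1e+\kappa_2d,\ \kappa_3e+\kappa_4d)$, where the $\kappa_i\ge0$ may be arbitrary functions of the data. Blends include wa-dCoBET under any voting rule, as well as $Z_{ed}=Z(e,d)$ and $Z_{de}=Z(d,e)$.

### 2.2. Comparison inequalities

Write $\mu^J$ for the vector of masses of the depth-$J$ cells, and $P^{J,L}$ for the joint table at depths $J,L$. Put
$$a=\|\mu^K\|_2,\quad b=\|\nu^K\|_2,\quad x=\|\delta^{K,K}\|_2,\quad y^2=\sum_c\|\delta(\mathbf 1_c\otimes\Psi_K)\|^2.$$
The signal strengths of the four basic statistics are
$$I_{dd}=\mathcal V_K^2,\qquad I_{ee}=\frac{x^2}{x+ab},\qquad I_{ed}=\frac{y^2}{a},$$
with $I_{de}$ defined symmetrically. Let $\ell(t)=\log(2+1/t)$ if $p=q$, and $\ell(t)=1$ otherwise. With $g(m)=m^2+m+2$, define
$$\omega(t)=t^{\frac2{r+2}}\ell(t)^{\frac{r+1}{r+2}},\qquad \gamma(p,q)=\max_{\alpha\in\{1,p\},\ \beta\in\{1,q\}}\frac{g(\alpha)+g(\beta)}{\alpha+\beta},$$
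and $\omega(0)=0$. Since $g(m)/m$ is nondecreasing on the positive integers,
$$\max\{4,\ 1+(p+q)/2\}\le\gamma(p,q)\le\gamma(r,r)=r+1+2/r.\tag{1}$$

**Theorem 2.1.** *Uniformly over $P\in\mathcal C$ and $K\ge1$,*
$$\mathcal V_K\lesssim\omega(\mathcal V),\qquad I_{ee}^{\gamma(p,q)}\lesssim\mathcal V^2,\qquad \max(I_{ed},I_{de})^{\gamma(r,r)}\lesssim\mathcal V^2.$$
*For fixed $K$, the squared Hellinger distance satisfies $H^2(P^{K,K},Q^{K,K})\lesssim\mathcal V^{2/(r+2)}$.*

### 2.3. The largest gain

A sequence of statistics *detects* $(P_n)\subset\mathcal C$ if it tends to $+\infty$ in probability under $P_n$ and is bounded above in probability under $Q_n$. Depths $K_n$ are nonrandom but may depend on $P_n$.

**Proposition 2.2.** *The following hold for sample size $n$, and likewise for any sample sizes tending to infinity.*

1. *Each of $Z_{dd},Z_{ee},Z_{ed},Z_{de}$ detects $(P_n)$ if and only if its strength $I$ satisfies $nI\to\infty$. For $Z_{dd}$ this includes $K=\infty$, where $I=\mathcal V^2$.*
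2. *If a blend detects $(P_n)$, then $n\max(I_{dd},I_{ee},I_{ed},I_{de})\to\infty$.*
3. *If $n\mathcal V^2\to0$, the distance covariance statistics under $P_n$ and $Q_n$ can be coupled so that their difference tends to zero in probability.*

When the conclusion of part 3 holds, we call distance covariance *blind*. A family of tests has *gain* $N_*(n)$ if both of the following hold.

- Whenever a member detects $(P_n)$ from $n$ observations, distance covariance detects it from $\lceil N_*(n)\rceil$ observations.
- For every $N(n)\to\infty$ with $N=o(N_*)$, some member detects some $(P_n)$ from $n$ observations, while distance covariance is blind with $N(n)$ observations.

**Theorem 2.3.** *For fixed $p,q$, the gains over $\mathcal C$ are as follows.*

| | Family | Gain |
|---|---|---|
| (a) | dCoBET, arbitrary depths | $N_1(n)=n^{1+r/2}(\log n)^{(r+1)\mathbf 1\{p=q\}}$ |
| (b) | Blends, any one fixed depth | $N_1(n)$ |
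| (c) | CoBET, arbitrary depths | $n^{\gamma(p,q)}$ |
| (d) | Blends, arbitrary depths | $n^{r+1+2/r}$ |
| (e) | All statistics of the first $K$ digits, $K$ fixed, $r\ge2$ | $n^{r+2}$ |

*When $p=q$, wa-dCoBET with a fixed number of balanced folds and arbitrary depths itself has gain $n^{r+1+2/r}$.*

For two scalars, the gain is $n^{3/2}\log^2n$ for dCoBET and $n^4$ for CoBET. Some restriction on the weights or the depth is necessary. If the $K$th digits of two scalars agree and all other digits are independent, comparing those two digits detects the dependence from any diverging sample size, although $\mathcal V\to0$ as $K\to\infty$.

## 3. Extremal Alternatives

Assume $p\ge q$. Fix a smooth odd function $\psi$, supported in $\{1/2<|z|<1\}$, with $|\psi|\le1$, with $\int_0^1\psi>0$, and with vanishing moments of all orders below $r+2$. It exists because $1$ is linearly independent of the odd monomials on $(1/2,1)$. The functions $\psi_j(z)=\psi(2^j(z-1/2))$, $j\ge1$, have disjoint supports in $(0,1)$.

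**Layers at the median.** For $m\ge2$, use the density
$$1+\tfrac12\sum_{j=1}^{m-1}\psi_j(u_1)\psi_{m-j}(v_1)\quad(p=q),\qquad 1+\tfrac12\psi_m(u_1)\psi_1(v_1)\quad(p>q).$$
It is smooth and lies between $1/2$ and $3/2$. All remaining coordinates are independent noise.

**Plates on cell faces.** In dimension $\alpha$, put $\epsilon=h^{(\alpha+1)/2}/4$. For odd $k$ with $0<k<2^K$, let
$$R_k=(kh-\epsilon,kh+\epsilon)\times[kh,kh+h)^{\alpha-1}.$$
Let $\mu_0$ have density $h^{1-\alpha}/2$ on these plates and zero elsewhere. Its mass is $m_0\le1/8$, and its coordinate densities satisfy $f_i\le1/2$. Therefore
$$\mu=\mu_0+(1-m_0)^{1-\alpha}\prod_{i}(1-f_i(u_i))\,du$$
has uniform coordinates. Let $\lambda=\psi((u_1-kh)/\epsilon)\mu_0$ on each $R_k$. It has mass zero, and $|\lambda|\le\mu$.

Choose $(\alpha,\beta)$ attaining $\gamma(p,q)$. Build $(\mu,\lambda)$ in dimension $\alpha$ and $(\nu,\lambda')$ in dimension $\beta$. Where needed, embed a one-dimensional construction by $z\mapsto(z,\dots,z)$. Then
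$$P=\mu\otimes\nu+\lambda\otimes\lambda'\in\mathcal C.$$
The *one-sided* version takes $\alpha=p$, with $\nu$ uniform and $\lambda'=\psi_1(v_1)\,dv$.

**A nearly empty quadrant.** Let $p\ge2$, and let $\nu$ be uniform. Give $\mu$ density $1$ on the slab $|u_1-1/2|<2^{-m}$. Outside the slab, give it density $2$ where $(u_1-1/2)(u_2-1/2)<0$, and zero otherwise. Take $\delta=\frac12\psi_m(u_1)\psi_1(v_1)\,du\,dv$.

The *sign statistic* sums $\operatorname{sign}(v_1-1/2)$ over the observations with $u_1,u_2\ge1/2$ and divides by the square root of their number. It reads only first digits. Under every null in $\mathcal C$, it is conditionally a standardized sum of fair signs.

**Proposition 3.1.** *As $m$ or $K$ tends to infinity, the following hold.*

1. *For the layers, put $n_m=4^m/m^2$ if $p=q$ and $n_m=4^m$ otherwise. At every fixed depth, $I_{dd}\gtrsim1/n_m$, while $\mathcal V^2\lesssim1/N_1(n_m)$.*
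2. *For the plates, put $n_K=h^{-(\alpha+\beta)/2}$. Then $I_{ee}\asymp1/n_K$ and $\mathcal V^2\lesssim n_K^{-\gamma(p,q)}$.*
3. *For the one-sided plates, put $n_K=h^{-p/2}$. Then $I_{ed}\asymp1/n_K$ and $\mathcal V^2\lesssim n_K^{-\gamma(p,p)}$.*
4. *For the quadrant, put $n_m=2^m$. The sign statistic detects when $n/n_m\to\infty$, and $\mathcal V^2\lesssim n_m^{-(p+2)}$.*

In the last example $\delta$ has total variation $O(2^{-m})$. Every fixed-depth blend therefore needs $n\gg4^m$, whereas the sign statistic needs only $n\gg2^m$.

## 4. Conclusion

Binary expansion tests can outperform distance covariance by a power of the sample size, and Theorem 2.3 identifies the largest power. No tuning of the depth to the alternative, and no improved voting rule, can exceed $r+1+2/r$. For $r\ge3$, a test that reads one digit per coordinate can.

These are worst-case comparisons in fixed dimension. They do not cover estimated margins or depths selected from the data. For $p\ne q$, we only bracket the gain of the original voting rule between rows (c) and (d).

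## A. Detailed Proofs

Primes mark objects belonging to $V$. For a function $f$ and a cell $c$, put $f_c(u)=f((u-c)/h)$. Define $F_{cc'}$ similarly for a function $F(u,v)$.

### A.1. Preliminary estimates

Write $\|f\|_{(s)}^2=\int|\hat f(t)|^2|t|^{2s}dt$ for the norm of $\dot H^s$, and put $\sigma=(p+1)/2$. Fourier inversion and Cauchy–Schwarz give
$$|\lambda(f)|\lesssim\|\lambda(\Phi)\|\,\|f\|_{(\sigma)},\qquad |\delta(F)|\lesssim\mathcal V\,\|F\|_{\dot H^\sigma\otimes\dot H^{\sigma'}}.\tag{2}$$
Here $f,F$ are smooth with compact support, and $\lambda$ is any compactly supported signed measure of mass zero. Uniform coordinates are not needed for (2).

**Step 1: Boundary layers.** Let $\square=[-1/2,1/2)^p$. For $j\ge0$, choose a smooth $\zeta_j$ with values in $[0,1]$ that equals one within sup-distance $2^{-j}$ of $\partial\square$ and vanishes at distance $2^{1-j}$ or more. Choose it so that derivatives of order $s$ are $O_s(2^{js})$. Then $\zeta_{j+1}\le\zeta_j$, and $\zeta_0=1$ on $\square$.

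Put $w_j(c)=\mu((\zeta_j)_c)$. Let $A_J$ sum a vector indexed by cells over each dyadic cube of depth $J\le K$. The functions $(\zeta_j)_c$ have bounded overlap. Those belonging to one depth-$J$ cube are supported in $O(2^{K-J})$ coordinate slabs of width $O(h2^{-j})$. Since the coordinates are uniform, every entry of $A_Jw_j$ is $O(2^{-J-j})$. Taking $J=0$ shows that the entries sum to $O(2^{-j})$. Hence
$$\|A_Jw_j\|_2^2\lesssim2^{-J}4^{-j},\qquad \|w_j\|_2\lesssim\sqrt h\,2^{-j},\qquad \|w_0\|_2\lesssim a.\tag{3}$$
The last bound holds because $(\zeta_0)_c$ meets only boundedly many neighboring cells. Also $2^{-pJ/2}\le\|\mu^J\|_2\le2^{-J/2}$.

**Step 2: Almost orthogonality.** Let $\chi$ be $\mathbf 1_\square$ times a smooth function. Only finitely many such $\chi$, depending on $p$, will occur. We say that $\zeta_j$ and the functions $\chi(\zeta_i-\zeta_j)$, $i\le j$, have *level* $j$. They are smooth, and they include $\chi(1-\zeta_j)$.

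Put $\mathcal T_fz=\sum_cz_cf_c$. For $f$ of level $j$ and $|s-\sigma|\le1/4$,
$$\|\mathcal T_fz\|_{(s)}\lesssim h^{p/2-s}2^{j(s-1/2)}\|z\|_2.\tag{4}$$
To see this, first take $f=\zeta_j$ or $f=\chi(\zeta_{j-1}-\zeta_j)$. Its support has volume $O(2^{-j})$, so the derivative bounds and bounded overlap give (4) for integers $s\ge0$. Hölder's inequality gives the intermediate values. Since $\sigma-1/4>1/2$, a geometric sum then gives the general case.

**Lemma A.1.** *Let $F=\sum_if_i\otimes f_i'$, where the $f_i$ have distinct levels $j_i$ and the $f_i'$ have levels $k_i$. For cell sides $h,h'$ in the two variables,*
$$\|(\delta(F_{cc'}))_{c,c'}\|_2\lesssim\mathcal V(hh')^{-1/2}\Big(\sum_i2^{pj_i+qk_i}\Big)^{1/2}.$$

*Proof.* Regard $\mathcal T_f$ as a map into $\dot H^\sigma$. The inner product there is bounded by the product of the $(\sigma+1/4)$-norm of one factor and the $(\sigma-1/4)$-norm of the other. For $f,\tilde f$ of levels $i,j$, (4) therefore gives
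$$\|\mathcal T_f^*\mathcal T_{\tilde f}\|\lesssim h^{-1}2^{p(i+j)/2}2^{-|i-j|/4}.$$
With $t_i=2^{(pj_i+qk_i)/2}$, it follows that
$$\Big\|\sum_i\mathcal T_{f_i}\otimes\mathcal T_{f_i'}\Big\|^2\lesssim\frac1{hh'}\sum_{i,l}2^{-|j_i-j_l|/4}t_it_l\lesssim\frac1{hh'}\sum_it_i^2.$$
Apply (2) and $\ell^2$ duality. ∎

Majorizing each cell indicator by $(\zeta_0)_c$, and using Lemma A.1 and (3), we obtain for all depths $J,L\ge0$
$$\|P^{J,L}\|_2\le C_1\big(\|\mu^J\|_2\|\nu^L\|_2+\mathcal V\,2^{(J+L)/2}\big).\tag{5}$$

**Step 3: A sandwich inequality.** From now on $h'=h$. Put $\Delta_{cc'}=\delta(\chi_c\otimes\chi'_{c'})$.

**Lemma A.2.** *Take integers $0=j_0<\dots<j_m$ and $k_0,\dots,k_m\ge0$ with $k_m=0$. Put $j_{m+1}=j_m+1$. Then, entrywise,*
$$|\Delta|\lesssim X+\sum_{i=0}^mw_{j_i}\otimes w'_{k_i},\qquad\text{where}\quad \|X\|_2\lesssim\frac{\mathcal V}h\Big(\sum_{i=0}^m2^{pj_{i+1}+qk_i}\Big)^{1/2}.$$

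*Proof.* Define
$$F=\sum_{i<m}\chi(\zeta_{j_i}-\zeta_{j_{i+1}})\otimes\chi'(1-\zeta'_{k_i}),\qquad G=\sum_{i\le m}\zeta_{j_i}\otimes\zeta'_{k_i}.$$
Telescoping gives
$$\chi\otimes\chi'-F=\sum_{i<m}\chi(\zeta_{j_i}-\zeta_{j_{i+1}})\otimes\chi'\zeta'_{k_i}+\chi\zeta_{j_m}\otimes\chi',$$
whose absolute value is $\lesssim G$. Since $|\delta|\le P+Q=\delta+2Q$,
$$|\Delta_{cc'}|\lesssim|\delta(F_{cc'})|+|\delta(G_{cc'})|+Q(G_{cc'}).$$
Take $X$ to be the sum of the first two terms and apply Lemma A.1. ∎

**Step 4: The smooth part of rounding.** Let $B$ be the convolution of $p+1$ copies of $\mathbf 1_\square$ with an even, smooth, compactly supported probability density $\eta$. The integer translates of $B$ sum to one. Summing over the whole lattice of cell centers in $\mathbb R^p$, define
$$\Phi^{\rm sm}=\sum_cB_c\,\Phi(c),\qquad \Phi^{\rm al}=\Phi_K-\Phi^{\rm sm}.$$

**Lemma A.3.** *For every compactly supported signed measure $\lambda$ of mass zero, $\|\lambda(\Phi^{\rm sm})\|\lesssim\|\lambda(\Phi)\|$.*

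*Proof.* By translation and scaling, take the lattice to be $\mathbb Z^p$. Then $\lambda(\Phi^{\rm sm})=\lambda_1(\Phi)$, where $\lambda_1$ gives mass $(\lambda*B)(z)$ to $z\in\mathbb Z^p$. For $t\in[-\pi,\pi]^p$, put $t_z=t+2\pi z$. Poisson summation gives $\hat\lambda_1(t)=\sum_z\hat\lambda(t_z)\hat B(t_z)$.

For $z\ne0$, the sinc factor in a coordinate with $z_i\neq0$ gives $|\hat B(t_z)|\lesssim|\hat\eta(t_z)||t|^{p+1}$. Thus $\sum_z|\hat B(t_z)|^2|t_z|^{p+1}\lesssim|t|^{p+1}$, and Cauchy–Schwarz yields
$$|\hat\lambda_1(t)|^2\lesssim|t|^{p+1}\sum_z|\hat\lambda(t_z)|^2|t_z|^{-p-1}.$$
Multiply by $\sum_z|t_z|^{-p-1}\lesssim|t|^{-p-1}$ and integrate, using the periodicity of $\hat\lambda_1$. ∎

Apply the lemma to each coordinate of the other feature in an orthonormal basis, and sum the squares. This shows that $\delta(\Phi\otimes\Psi^{\rm sm})$ and $\delta(\Phi^{\rm sm}\otimes\Psi^{\rm sm})$ have norm $\lesssim\mathcal V$.

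Now split $\chi=\chi(1-\zeta_j)+\chi\zeta_j$. For the first part, use (2) and (4) on each coordinate of $\Psi^{\rm sm}$. For the second, use $|\delta|\le P+Q$ and the boundedness of $\Psi^{\rm sm}$. For every $j\ge0$ we get
$$\|\delta(\chi_c\otimes\Psi^{\rm sm})\|\lesssim Y_c+w_j(c),\qquad \|Y\|_2\lesssim\mathcal Vh^{-1/2}2^{pj/2}\,\mathbf 1\{j>0\}.\tag{6}$$

**Step 5: The aliased part.** Put $\chi^z=\mathbf 1_\square B(\cdot-z)$ and $\xi_c^z=\Phi(c)-\Phi(c+hz)$. Then $\Phi^{\rm al}=\sum_z\sum_c\chi_c^z\xi_c^z$, with finitely many $z\in\mathbb Z^p$. The inner product $\langle\xi_c^z,\xi_{\tilde c}^z\rangle$ is a second difference of the Euclidean norm at $c-\tilde c$. Consequently
$$|\langle\xi_c^z,\xi_{\tilde c}^z\rangle|\lesssim\frac{h^2}{h+|c-\tilde c|}\lesssim h^2\sum_{J=0}^K2^J\mathbf 1\{|c-\tilde c|_\infty\le2^{-J}\}.$$
Define the following norms, all monotone in the absolute values of the entries:
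$$\|w\|_*^2=h^2\sum_{J=0}^K2^J\|A_J|w|\|_2^2,\qquad \|\Delta\|_{2*}^2=\sum_c\|\Delta_{c\,\cdot}\|_*^2,$$
$$\|\Delta\|_{**}^2=h^4\sum_{J,L=0}^K2^{J+L}\|(A_J\otimes A_L')|\Delta|\|_2^2.$$
Centers within sup-distance $2^{-J}$ lie in equal or adjacent depth-$J$ cubes. Expanding squares and applying Cauchy–Schwarz over adjacent cubes therefore gives
$$\begin{aligned}\|\delta(\Phi^{\rm al}\otimes\Psi^{\rm sm})\|&\lesssim\max\big\|(\|\delta(\chi_c\otimes\Psi^{\rm sm})\|)_c\big\|_*,\\ \|\delta(\Phi^{\rm al}\otimes\Psi^{\rm al})\|&\lesssim\max\|\Delta\|_{**},\\ \Big(\sum_c\|\delta(\mathbf 1_c\otimes\Psi^{\rm al})\|^2\Big)^{1/2}&\lesssim\max\|\Delta\|_{2*},\end{aligned}\tag{7}$$
where the maxima run over the finitely many $\chi,\chi'$.

From $\|A_J\|^2\le2^{p(K-J)}$ and (3),
$$\|w\|_*\lesssim\sqrt K\,h^{1-p/2}\|w\|_2,\qquad \|w_j\|_*\lesssim\sqrt K\,h2^{-j}.\tag{8}$$
The first bound applies to each starred index of an array, and the array norms are multiplicative on tensor products. Finally, $|\Delta|\lesssim P^{K,K}+Q^{K,K}$, so (5) gives
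$$\|\Delta\|_{**}\lesssim Kh^2+\mathcal V,\qquad \|\Delta\|_{2*}\lesssim\sqrt K\,ha+\mathcal Vh^{-1/2}.\tag{9}$$

### A.2. Proof of Theorem 2.1

We may assume that $\mathcal V$ and each quantity to be bounded are positive. Note that $\mathcal V\lesssim1$.

**Step 1: dCoBET, terms with a smooth factor.** Expand $\Phi_K\otimes\Psi_K$ into four terms. The term with two smooth factors contributes $\lesssim\mathcal V$. With $\epsilon=h2^{-j}$, (6)–(8) give
$$\|\delta(\Phi^{\rm al}\otimes\Psi^{\rm sm})\|\lesssim\sqrt K\big(\sqrt h\,\mathcal V\epsilon^{-p/2}\mathbf 1\{j>0\}+\epsilon\big).$$
Take the least $j\ge0$ with $\epsilon\le(\sqrt h\,\mathcal V)^{2/(p+2)}$. The bound becomes $\sqrt K(\sqrt h\,\mathcal V)^{2/(p+2)}\lesssim\omega(\mathcal V)$. The other mixed term is symmetric.

**Step 2: dCoBET, the doubly aliased term.** Assume $p\ge q$. In Lemma A.2, take $j_i=i$ and $k_i=\lceil\rho(m-i)\rceil$. Here $\rho=1$ if $p=q$, and $\rho$ is fixed in $(1,p/q)$ otherwise.

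Put $M=m+2K$ and $\tau=h\mathcal V$. Let $D_M=M$ if $p=q$, and $D_M=1$ otherwise. Summing over $i$ gives
$$\sum_i2^{pj_{i+1}+qk_i}\lesssim D_M2^{pm},\qquad \sum_i2^{-j_i-k_i}\lesssim D_M2^{-m}.$$
By (8), for every integer $M\ge2K$,
$$\|\Delta\|_{**}\lesssim K\big(\tau\sqrt{D_M}\,2^{pM/2}+D_M2^{-M}\big).$$
Choose $M\ge1$ with $2^{-M}\asymp(\tau/\sqrt{\ell(\tau)})^{2/(p+2)}$, so that $D_M\asymp\ell(\tau)$. If $M\ge2K$, the last display is $\lesssim K\omega(\tau)$. If $M<2K$, then $h^2\lesssim\omega(\tau)$, and (9) gives $\|\Delta\|_{**}\lesssim K\omega(\tau)+\mathcal V$. Since $K\omega(2^{-K}\mathcal V)\lesssim\omega(\mathcal V)$, we conclude that $\mathcal V_K\lesssim\omega(\mathcal V)$.

**Step 3: CoBET, strong dependence.** Suppose $x\ge\max(2,4C_1)\,ab$. Coarsening increases the $\ell^2$ norm of a probability vector, so $x/2\le\|P^{K,K}\|_2\le\|P^{J,J}\|_2$ for $J\le K$.

Let $J_0\ge0$ be the least integer with $2^{-J_0}\le x/(4C_1)$, and take $J=\min(K,J_0)$. Then $C_1\|\mu^J\|_2\|\nu^J\|_2\le x/4$ and $2^J\lesssim1/x$. Hence (5) gives $\mathcal V\gtrsim x^2$. As $I_{ee}\le x\le2$ and $\gamma(p,q)\ge4$, the claim follows in this case.

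**Step 4: CoBET, weak dependence.** Otherwise $\theta=x/(ab)\lesssim1$. Apply Lemma A.2 to cell indicators with $m=1$, $j_1=j$ and $k_0=k$. By (3),
$$x\lesssim\mathcal Vh^{-1}2^{(pj+qk)/2}+a\sqrt h\,2^{-k}+b\sqrt h\,2^{-j}.$$
For a small constant $\epsilon$, choose $j,k\ge1$ so that $\sqrt h\,2^{-j}$ and $\sqrt h\,2^{-k}$ are within a factor two of $\epsilon\theta a$ and $\epsilon\theta b$. This is possible because $a,b\le\sqrt h$. Absorbing the last two terms gives
$$\mathcal V^2\gtrsim\theta^{p+q+2}E_p(a)E_q(b),\qquad E_p(a)=a^{p+2}h^{1-p/2}.$$

Write $a=h^{\alpha/2}$ with $\alpha\in[1,p]$. The exponent of $h$ in $E_p(a)$ is affine in $\alpha$, and it equals $g(\alpha)/2$ at $\alpha=1$ and $\alpha=p$. The same holds for $b$. Checking the endpoints therefore gives
$$E_p(a)E_q(b)\ge(ab)^{\gamma(p,q)},\qquad E_p(a)\ge a^{\gamma(r,r)}.\tag{10}$$
By (1), $\mathcal V^2\gtrsim(\theta^2ab)^{\gamma(p,q)}\ge I_{ee}^{\gamma(p,q)}$.

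**Step 5: Mixed kernels.** Put $\theta=y/a$. Boundedness of $\Psi_K$ gives $\theta\lesssim1$. Choose $j$ as in Step 4. By (6) and (3), the contribution of $\Psi^{\rm sm}$ to $y$ is $\lesssim\mathcal Vh^{-1/2}2^{pj/2}+\epsilon y$.

For the contribution of $\Psi^{\rm al}$, let $k\ge0$ be the least integer with $\sqrt K\,h2^{-k}\le\epsilon\theta$. If $k=0$, then (7) and (9) bound it by a constant times $\epsilon y+\mathcal Vh^{-1/2}$. If $k>0$, Lemma A.2 with $m=1$ gives
$$\|\Delta\|_{2*}\lesssim\mathcal Vh^{-1/2}2^{pj/2}\sqrt{Kh}\,(2^k/h)^{q/2}+\sqrt K\,h\big(a2^{-k}+\sqrt h\,2^{-j}\big).$$
Here $2^k/h\le2\sqrt K/(\epsilon\theta)$ and $\sqrt{Kh}\,K^{q/4}\lesssim1$. In both cases,
$$y\lesssim\epsilon y+\mathcal Vh^{-1/2}2^{pj/2}(\epsilon\theta)^{-q/2}.$$
For small $\epsilon$, this and (10) give $\mathcal V^2\gtrsim\theta^{p+q+2}E_p(a)\gtrsim I_{ed}^{\gamma(r,r)}$. The bound for $I_{de}$ is symmetric.

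**Step 6: Hellinger distance.** Fix $K$, and put $\tau=\mathcal V^{2/(r+2)}$. Consider cells of masses $a_0=\mu(c)$ and $b_0=\nu(c')$. If either is below $\tau$, then $c\times c'$ contributes at most $\tau$ to $H^2$.

Otherwise choose $j,k\ge0$ with $2^{-j}\asymp\sqrt{\tau a_0/b_0}$ and $2^{-k}\asymp\sqrt{\tau b_0/a_0}$. The functions $f^-=(\mathbf 1_\square(1-\zeta_j))_c$ and $f^+=f^-+(\zeta_j)_c$ satisfy $0\le f^-\le\mathbf 1_c\le f^+$. Their $\mu$-integrals are $a_0+O(2^{-j})$, and their $\dot H^\sigma$ norms are $O(2^{pj/2})$. Sandwich $\mathbf 1_{c'}$ similarly and apply (2) to the products. This gives
$$|\delta(c\times c')|\lesssim a_02^{-k}+b_02^{-j}+2^{-j-k}+\mathcal V2^{r(j+k)/2}\lesssim\sqrt{\tau a_0b_0}+\tau.$$
The contribution to $H^2$ is at most $\min\{|\delta(c\times c')|,\ \delta(c\times c')^2/(a_0b_0)\}\lesssim\tau$. Sum over the fixed number of cells. ∎

### A.3. Proof of Proposition 2.2

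We use the standard identity (Song et al., 2012; Székely and Rizzo, 2014)
$$T(k,l)=\frac{\sum_{i\ne j}\tilde k_{ij}\tilde l_{ij}}{n(n-3)},\qquad \tilde k_{ij}=k_{ij}-\frac{k_{i\cdot}+k_{j\cdot}}{n-2}+\frac{k_{\cdot\cdot}}{(n-1)(n-2)}.$$
Dots denote off-diagonal sums. The map $k\mapsto\tilde k$ is an orthogonal projection.

**Step 1: Denominators.** The statistic $\|d\|_n^2$ has variance $O(1/n)$, and its mean is the squared distance covariance of $([U],[U])$. That mean is bounded above. It is bounded below by (2), applied to a function equal to $u_1\tilde u_1$ on the cube, because $\operatorname{Var}([U]_1)\ge1/16$. Thus $\|d\|_n\asymp1$ with probability tending to one, uniformly in $P$ and in $K\le\infty$.

For $e$, put $S=e_{\cdot\cdot}$ and $D=\max_ie_{i\cdot}$. Since $S\ge D^2$,
$$S\ \ge\ \sum_{i\ne j}\tilde e_{ij}^2=S-\frac{2\sum_ie_{i\cdot}^2}{n-2}+\frac{S^2}{(n-1)(n-2)}\ \ge\ S\{(1-D/n)^2-O(1/n)\}.$$
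Each cell lies on one side of $u_1=1/2$, so $D\le0.6n$ with probability tending to one. On that event $\|e\|_n\asymp\sqrt S/n$.

Moreover, $\mathbb ES=n(n-1)a^2$ and $\operatorname{Var}S\lesssim n^2a^2+n^3a^3$. So $S$ concentrates around its mean if $na\to\infty$. If $na$ is bounded, then $S=0$ or $S\gtrsim n^2a^2$. Arguing along subsequences, we obtain
$$\|e\|_n=O_P(a),\qquad \mathbf 1\{S>0\}/\|e\|_n=O_P(1/a).\tag{11}$$
When $S=0$, we have $Z(e,l)=0$.

**Step 2: Numerators.** Up to terms depending on one argument, which $T$ ignores, each kernel is an inner product of features. The features are cell indicators for $e$, and $\Phi_K$ or $\Psi_K$ for $d$. For features $\phi,\phi'$, put
$$\xi_{12}=\tfrac12(\phi(U_1)-\phi(U_2))\otimes(\phi'(V_1)-\phi'(V_2)),\qquad\bar\xi=\mathbb E\xi_{12}.$$
Then $T$ is the U-statistic with kernel $\langle\xi_{12},\xi_{34}\rangle$ and mean $\|\bar\xi\|^2$.

Put $R=1,\ x+ab,\ a,\ b$ in the cases $dd,ee,ed,de$, so that $I=\|\bar\xi\|^2/R$. The kernel has second moment $\lesssim R^2$. In the mixed cases this follows from boundedness of $d$ and the collision probabilities $a^2,b^2$. In the case $ee$, expansion bounds the second moment by a constant times
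$$\|P^{K,K}\|_2^2+\langle P^{K,K},Q^{K,K}\rangle+\|Q^{K,K}\|_2^2\lesssim R^2.$$
This second moment equals $\|\mathbb E\,\xi_{12}\otimes\xi_{12}\|_{\rm HS}^2$. Hence $\mathbb E\langle\xi_{12},\bar\xi\rangle^2\lesssim R\|\bar\xi\|^2$, and the Hoeffding decomposition gives
$$\mathbb E(nT/R)=nI,\qquad\operatorname{Var}(nT/R)\lesssim nI+1.\tag{12}$$

**Step 3: Part 1.** If $nI\to\infty$, Step 1 and (12) give $Z\to\infty$. If $nI=O(1)$, they give $Z=O_P(1)$, except possibly for $Z_{ee}$ with $x/(ab)$ unbounded. In particular, all four statistics are $O_P(1)$ under $Q_n$.

In the exceptional case, pass to a subsequence with $ab=o(x)$. Then $n\|P^{K,K}\|_2=O(1)$ and $nab\to0$. In a sample of Poisson size with mean $2n$, no joint cell is repeated with probability
$$\prod_{c,c'}\{1+2nP(c\times c')\}\exp\{-2nP(c\times c')\}\ge\exp(-2n^2\|P^{K,K}\|_2^2).$$
That sample has at least $n$ points with probability tending to one. Hence $T_1=0$ with probability bounded away from zero. On this event $T\le T_3=O_P(a^2b^2)$, so (11) gives $Z_{ee}\le O_P(nab)=o_P(1)$. Thus no basic statistic diverges along a subsequence on which its $nI$ is bounded.

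**Step 4: Part 2.** If $e_{ij}=1$, then $\tilde d_{ij}=\|\Phi_K(U_i)-\bar\Phi_K\|^2+O(1/n)$, where the bar denotes the sample mean. Therefore
$$\sum_{i\ne j}\tilde e_{ij}\tilde d_{ij}=\sum_{i\ne j}e_{ij}\tilde d_{ij}\ge-O(S/n).$$
By Step 1, with probability tending to one, either $\tilde e=0$ or the cosine between $\tilde e$ and $\tilde d$ is at least $-1/2$. Then, simultaneously for all $\kappa_1,\kappa_2\ge0$,
$$\|\kappa_1e+\kappa_2d\|_n\ge\tfrac12(\kappa_1\|e\|_n+\kappa_2\|d\|_n).$$
The same holds for $V$. By bilinearity, every blend is then at most $4\max(0,Z_{dd},Z_{ee},Z_{ed},Z_{de})$. Along a subsequence on which all four $nI$ are bounded, three of these statistics are $O_P(1)$ and the fourth does not diverge. So the blend does not diverge.

**Step 5: Part 3.** Distance covariance is weakly continuous on the compact set of laws on the closed cube, and it vanishes only at product laws. Hence $\mathcal V\to0$ allows us to couple $P_n$ and $Q_n$ at expected distance tending to zero. Draw independent coupled pairs.

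In the Hoeffding decomposition of $nT$, the terms of orders zero and one total $n\mathcal V^2+O_P(\sqrt n\,\mathcal V)=o_P(1)$ under $P_n$, and they vanish under $Q_n$. The terms of orders three and four are $o_P(1)$ under both laws.

The kernel is bounded and Lipschitz, so the difference of the two coupled kernels tends to zero in $L^2$. So does its second Hoeffding projection. The second-order terms of $nT$ therefore differ by $o_P(1)$. Both denominators concentrate at the same value, which is bounded away from zero. ∎

### A.4. Proof of Proposition 3.1

The moment conditions make $\psi$ the derivative of order $r+2$ of a smooth function supported in $[-1,1]$.

**Step 1: Layers.** Scaling gives $\|\psi_j\|_{(-s)}=C_s2^{-j(s+1/2)}$ for $0\le s\le r+2$. Use $|t|\ge|t_1|$ in both weights and Plancherel's identity in the noise coordinates. This bounds $\mathcal V$ by a constant times the norm of the perturbation in $\dot H^{-\sigma}(\mathbb R)\otimes\dot H^{-\sigma'}(\mathbb R)$.

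As in Lemma A.1, the indices $-\sigma\pm1/4$ show that the cosine between $\psi_i$ and $\psi_j$ in $\dot H^{-\sigma}$ is $O(2^{-|i-j|/4})$. Thus $\mathcal V^2\lesssim m2^{-m(p+2)}$ if $p=q$, and $\mathcal V^2\lesssim2^{-m(p+2)}$ if $p>q$. Both bounds are $\asymp1/N_1(n_m)$.

On the other hand, $\delta(u_1\ge1/2,\ v_1\ge1/2)\asymp n_m^{-1/2}$. At fixed depth, $\mathcal V_K$ is a norm on the finite-dimensional space of signed tables with zero margins. Hence $I_{dd}\gtrsim1/n_m$.

**Step 2: Plates.** Each of the $1/(2h)$ plates meets two cells, and different plates meet different cells. The $\lambda$-masses of these cells have absolute value $\asymp\epsilon$. Since $\mu-\mu_0$ has bounded density,
$$\|\lambda^K\|_2\asymp\|\mu^K\|_2\asymp h^{\alpha/2}.$$
The density of $\lambda$ has squared $L^2$ norm $\lesssim\epsilon h^{-\alpha}$. It is the derivative of order $r+2$ in $u_1$ of a function with squared $L^2$ norm $\lesssim\epsilon^{2(r+2)}\epsilon h^{-\alpha}$. Hölder's inequality gives
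$$\|\lambda(\Phi)\|^2\lesssim\int|\hat\lambda(t)|^2|t_1|^{-\alpha-1}dt\lesssim\epsilon^{\alpha+2}h^{-\alpha}\asymp h^{g(\alpha)/2}.$$
The diagonal embedding preserves cell masses and multiplies distances by a constant.

Consequently $x\asymp ab\asymp h^{(\alpha+\beta)/2}$ and $\mathcal V^2\lesssim h^{(g(\alpha)+g(\beta))/2}$, which proves part 2. In the one-sided version, $y=\|\lambda^K\|_2\|\lambda'(\Psi_K)\|$, and the last factor tends to $\|\lambda'(\Psi)\|>0$. So $I_{ed}\asymp h^{p/2}$ and $\mathcal V^2\lesssim h^{g(p)/2}$, which proves part 3.

**Step 3: Quadrant.** The norm calculation in Step 1 gives $\mathcal V^2\lesssim2^{-m(p+2)}$. The quadrant has probability $2^{-m-1}$. Given that $U$ lies in it, $\operatorname{sign}(V_1-1/2)$ has a positive mean that does not depend on $m$. Part 4 follows from the law of large numbers. ∎

### A.5. Proof of Theorem 2.3

**Step 1: No larger gain is possible.** Let $N_*$ be the stated gain. Suppose $N_*(n)\mathcal V^2$ is bounded along a subsequence.

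In rows (a), (c) and (d), Theorem 2.1 and (1) show that every relevant $nI$ is bounded there. In row (b), the depth is fixed, so $a,b\asymp1$ and equivalence of norms makes all four strengths $\lesssim\mathcal V_K^2$. They are again $O(1/n)$. Proposition 2.2 rules out detection in these four rows.

In row (e), Theorem 2.1 shows that $nH^2$ is bounded. The Hellinger affinity of the two rounded samples then stays away from zero, so no statistic detects.

Detection therefore forces $N_*(n)\mathcal V^2\to\infty$. By Proposition 2.2, distance covariance detects from $\lceil N_*(n)\rceil$ observations.

**Step 2: Each gain is attained.** Use the layers for (a) and (b), the plates for (c), the one-sided plates for (d), and the quadrant for (e). Index each family by $m$. The numbers $n_m$ in Proposition 3.1 tend to infinity with bounded consecutive ratios. Also $N_*(n/A)\asymp N_*(n)$ for each fixed $A$, with constants depending on $A$.

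Given $N=o(N_*)$, we can therefore choose $m=m(n)\to\infty$ so that $n/n_m\to\infty$ and $N(n)=o(N_*(n_m))$. The indicated test detects from $n$ observations. Since $N(n)\mathcal V^2\to0$, distance covariance is blind with $N(n)$ observations.

**Step 3: The voting rule.** Use the plates. Because $N_1(n)=o(n^{\gamma(p,q)})$, we may enlarge $N$ so that $N\ge N_1$. Then $nI_{dd}=O(1)$ by Theorem 2.1, while $nI_{ee}\to\infty$. On each of the finitely many folds, CoBET diverges and dCoBET is $O_P(1)$. With probability tending to one, every fold votes for CoBET, and wa-dCoBET equals CoBET. Under $Q_n$ it is bounded above in probability, by Step 4 of Appendix A.3.

Thus wa-dCoBET attains the gain in row (c). Being a blend, it obeys the bound in row (d). The two agree when $p=q$. ∎
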